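\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\vol}{vol}

\title{ReLU Coresets via Minkowski Differences: The Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU coreset is a small reweighted set of neurons whose total output is within a factor $1\pm\eps$ of that of the whole layer, on every input. For $n$ neurons in $\R^d$ of rank $r$ and complexity measure $\mu$, Tukan, Mualem and Maalouf constructed coresets of size roughly $\mu r^{3.5}d\log n/\eps^2$. The best later bound, due to Munteanu and Omlor, is $\mu r/\eps^2$ times three logarithmic factors. We prove that $16(\mu+4)r/\eps^2$ neurons always suffice. We also prove that $\Omega(\mu r/\eps^2)$ are necessary in the worst case, once $r$ is at least of order $\eps^{-c}+\log\mu$ for any fixed $c>0$. The optimal construction is not known to run in polynomial time, but we show that Lewis weight sampling, which does, loses only a factor $\log(\mu r)$. All three results extend to the hinge and logistic (softplus) functions. The main tool is a convexity property of the volume of zero-sum tuples in a Minkowski difference of zonotopes.
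\end{abstract}

\section{Introduction and Background}
The memory and time needed to evaluate a neural network grow with the width of its layers. Pruning reduces these costs by deleting part of a trained network. This paper asks how much of a sum of neurons can be deleted when its value must be nearly preserved on \emph{every} input.

\subsection{Coresets for Pruning}
\textbf{Coresets.} Describe a layer by the weight vectors $P=\{p_1,\dots,p_n\}\subset\R^d$ of its neurons and by an activation function $\phi:\R\to[0,\infty)$. On input $x$, a neuron of the next layer receives a weighted sum of the numbers $\phi(p_i^Tx)$. We take its weights to be $1$ until Section~\ref{sec:ext}. Our main example is ReLU, $\phi(t)=t_+:=\max\{t,0\}$.

\begin{definition}[Coreset]\label{def:coreset}
Let $X\subseteq\R^d$ and $\eps\in(0,1)$. A vector $u\in[0,\infty)^n$ is an \emph{$\eps$-coreset} for $(P,X,\phi)$ if
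\[
\Big|\sum_{i}(u_i-1)\,\phi(p_i^Tx)\Big|\le\eps\sum_{i}\phi(p_i^Tx)\qquad\text{for all }x\in X .
\]
Its \emph{size} is $\|u\|_0$, the number of nonzero entries.
\end{definition}

Some sets have no ReLU coreset of size less than $n$. Bounds are therefore stated in terms of the following parameter, which goes back to~\cite{MSSW}.

\begin{definition}[Complexity measure]\label{def:mu}
$\mu(P,X)$ is the least $\mu\ge1$ such that $\sum_i(-p_i^Tx)_+\le\mu\sum_i(p_i^Tx)_+$ for all $x\in X$, and is $\infty$ if there is none. We write $\mu(P)=\mu(P,\R^d)$.
\end{definition}

\textbf{Known bounds.} Let $r$ be the dimension of the span of $P$, and let $\mu=\mu(P)$. The main theorem of Tukan, Mualem and Maalouf~\cite{TMM} gives, with probability $1-\delta$, a ReLU coreset of size
\[
O\Big(\frac{\mu r^{3.5}\log n}{\eps^2}\big(d\log(\mu r\log n)+\log(1/\delta)\big)\Big).
\]
Smaller bounds come from the literature on classification~\cite{MMR,WY}. The best that we know of is that of Munteanu and Omlor~\cite[Theorem 1.5]{MO}; see Table~\ref{tab}. In the other direction, Dexter, Drineas and Khanna~\cite{DDK} proved space lower bounds of $\tilde\Omega(d/\eps^2)$ for constant $\mu$ and $\tilde\Omega(\mu d)$ for constant $\eps$, where the tilde hides logarithms. They left open a lower bound in which $\mu$ and $\eps$ vary together.

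\begin{table}[ht]
\centering
\caption{Sizes of ReLU coresets, up to constants, for constant failure probability. Restricting to the span of $P$ replaces $d$ by $r$ in each earlier bound, and we have done so.}\label{tab}
\smallskip
\begin{tabular}{llc}
\toprule
Source & Size & Polynomial time\\
\midrule
Tukan, Mualem, Maalouf~\cite{TMM} & $\mu r^{4.5}\eps^{-2}\log n\,\log(\mu r\log n)$ & yes\\
Mai, Musco, Rao~\cite{MMR} & $\tilde O(\mu^2r\eps^{-2})$ & yes\\
Munteanu, Omlor~\cite{MO} & $\mu r\eps^{-2}\log(\mu r/\eps)\log^2r$ & yes\\
\midrule
Theorem~\ref{thm:main} & $\mu r\eps^{-2}$ & not known\\
Theorem~\ref{thm:sample} & $\mu r\eps^{-2}\log(2\mu r)$ & yes\\
Theorem~\ref{thm:lower} (lower bound) & $\mu r\eps^{-2}$ & --\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contribution}
We determine the worst-case size of a ReLU coreset up to a constant factor, except when the rank is very small. Specifically, we give (i) an \textbf{upper bound without logarithms}, $16(\mu+4)r/\eps^2$, for all values of the parameters; (ii) a \textbf{polynomial-time construction} with one logarithm in place of three; and (iii) a \textbf{matching lower bound}, which answers the question of~\cite{DDK} for coresets. Both upper bounds follow from an error estimate that holds for every $P$, even when $\mu(P)=\infty$. The paper is theoretical and reports no experiments.

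\section{Method}

\subsection{Preliminaries}
\textbf{Notations.} We write $\one$ for the all-ones vector and $\be_1,\dots,\be_n$ for the standard basis of $\R^n$. For $u\in\R^n$ put
\[
f_u(x)=\sum_iu_i(p_i^Tx)_+,\qquad f=f_{\one},\qquad \|Px\|_1=\sum_i|p_i^Tx| .
\]
Zero points do not affect these sums, and neither does the component of $x$ orthogonal to $P$. When working with ReLU we therefore assume that the $p_i$ are nonzero and span $\R^r$, with $r\ge1$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

\begin{definition}[Mixed approximation]\label{def:approx}
Let $\eps\in(0,1)$ and $\lambda\ge1$. A vector $u\in[0,\infty)^n$ is an \emph{$(\eps,\lambda)$-approximation} of $P$ if
\[
|f_u(x)-f(x)|\le\frac\eps2\Big(f(x)+\frac{\|Px\|_1}{\lambda}\Big)\qquad\text{for all }x .
\]
\end{definition}

For $x\in X$ we have $\|Px\|_1\le(1+\mu(P,X))f(x)$. Hence
\begin{equation}\label{eq:reduce}
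\text{an $(\eps,\lambda)$-approximation with $\lambda\ge1+\mu(P,X)$ is an $\eps$-coreset for $(P,X,\mathrm{ReLU})$.}
\end{equation}

\begin{fact}[$\ell_1$ Lewis weights~\cite{Lewis,CP}]\label{fact:lewis}
There are unique $w_1,\dots,w_n>0$ with $w_i^2=p_i^TM^{-1}p_i$, where $M=\sum_jp_jp_j^T/w_j$. Numbers $\tilde w_i\in[w_i,2w_i]$ can be found by $O(\log\log n)$ computations of leverage scores.
\end{fact}

Replacing $p_i$ by $M^{-1/2}p_i$ only reparametrizes the queries. After this change $P$ is in \emph{Lewis position}:
\begin{equation}\label{eq:lewis}
p_i=w_iv_i,\qquad\|v_i\|_2=1,\qquad\sum_iw_iv_iv_i^T=I,\qquad\sum_iw_i=r .
\end{equation}

\subsection{Novelty -- Minkowski differences meet zero-sum tuples}
For $a,b>0$ let $\rho_{a,b}(t)=\max\{-at,bt\}$. For $y\in\R^n$ define the compact, convex and possibly empty set
\[
W_{a,b}(y)=\Big\{z\in\R^r:\ z^Tx\le\sum_iy_i\,\rho_{a,b}(p_i^Tx)\ \text{ for all }x\in\R^r\Big\}.
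\]
It is a Minkowski difference of two zonotopes. It contains the origin exactly when $\sum_iy_i\rho_{a,b}(p_i^Tx)\ge0$ for all $x$. A coreset for $\rho_{a,b}$ amounts to two such conditions, one at $y=(1+\eps)\one-u$ and one at $y=u-(1-\eps)\one$.

Reis and Rothvoss~\cite{RR} discovered that $\vol W_{1,1}(y)$ is convex in each coordinate of $y$, and used this to obtain $\ell_1$ sparsifiers of size $O(r/\eps^2)$. Their argument needs symmetry: a symmetric convex set of positive volume contains the origin. For $a\ne b$, the set $W_{a,b}(y)$ can have large volume and miss the origin. One could instead write $t_+=(|t|+t)/2$ and sparsify $\|Px\|_1$, but this requires accuracy about $\eps/\mu$ and so costs a factor $\mu^2$.

Our idea is to replace the volume of a convex set $K$ by the volume of the $N$-tuples in $K$ that sum to zero:
\[
\Lambda_N(K)=\vol_{(N-1)r}\big\{(z_1,\dots,z_{N-1})\in K^{N-1}:\ -(z_1+\dots+z_{N-1})\in K\big\}.
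\]
If $\Lambda_N(K)>0$ then $0\in K$, with no symmetry needed. We prove that convexity in each coordinate returns as soon as $N\ge(a+b)^2/(2ab)$. For ReLU we need $b/a$ of order $\mu$. Then $N$ is of order $\mu$, and the dimension $r$ is in effect replaced by $\mu r$.

\subsection{Our Pruning Scheme}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Optimal-Coreset}$(P,\eps,\lambda)$}\label{alg:opt}
\KwIn{$n$ nonzero points spanning $\R^r$, $\eps\in(0,1)$, $\lambda\ge1$}
\KwOut{weights $u$ as in Theorem~\ref{thm:main}}
$\theta:=\eps/2$,\quad $\tau:=1/(2\lambda)$,\quad $N:=\lceil\lambda\rceil+2$\;
$F(y):=\Lambda_N(W_{\tau,1+\tau}(y))\cdot\Lambda_2(W_{1,1}(y))$\;
\Return a maximizer over $[0,\infty)^n$ of the function $\Psi$ in~\eqref{eq:psi}\;
\end{algorithm}

\textbf{Overview of Algorithm~\ref{alg:opt}.} Since $t_+=\rho_{\tau,1+\tau}(t)-\tau|t|$, it is enough to preserve two losses at once, and $F$ has a factor for each. The objective is
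\begin{equation}\label{eq:psi}
\Psi(u)=\big(1-\theta^2/4\big)^{\|u\|_0}\;F\big((1+\theta)\one-u\big)\;F\big(u-(1-\theta)\one\big).
\end{equation}
The first factor charges a fixed price for each retained neuron. The other two are an upper and a lower barrier, in the spirit of Batson, Spielman and Srivastava~\cite{BSS}. Friedland~\cite{Fr} also sparsifies by optimizing a penalized pair of barriers, using a quadratic penalty and several rounds. With the penalty in~\eqref{eq:psi}, one maximization suffices.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Sampled-Coreset}$(P,\eps,\lambda,\delta)$}\label{alg:sample}
\KwIn{$n$ nonzero points spanning $\R^r$, $\eps,\delta\in(0,1)$, $\lambda\ge1$}
\KwOut{weights $u$ as in Theorem~\ref{thm:sample}}
compute $\tilde w_1,\dots,\tilde w_n$ as in Fact~\ref{fact:lewis}\;
$m:=96\lambda\eps^{-2}\ln(8\lambda r/\delta)$, and $q_i:=\min\{1,m\tilde w_i\}$ for each $i$\;
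independently for each $i$, set $u_i:=1/q_i$ with probability $q_i$ and $u_i:=0$ otherwise\;
\Return $u$\;
\end{algorithm}

\textbf{Overview of Algorithm~\ref{alg:sample}.} This is Lewis weight sampling~\cite{Tal,CP}, which was applied to ReLU in~\cite{MMR}. What is new is the sampling rate and its analysis. We reveal the random choices one at a time and follow the Gaussian measure of a Minkowski difference. This reduces the problem to an inequality in one variable, and no chaining is needed.

\subsection{Analysis}
The proofs are in Appendix~\ref{app:proofs}. We begin with the one-dimensional fact behind the choice of $N$. An interval whose left end exceeds its right end is empty.

\begin{lemma}[Shrinking intervals]\label{lem:intervals}
Let $a,b>0$, and let $N\ge2$ be an integer with $2abN\ge(a+b)^2$. For $j=1,\dots,N$ let $\alpha_j\le\beta_j$ and $J_j(s)=[\alpha_j+as,\beta_j-bs]$. Then $G(s)=(1_{J_1(s)}*\dots*1_{J_N(s)})(0)$ is convex on $[0,\infty)$.
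\end{lemma}

Call $F:\R^n\to[0,\infty)$ a \emph{potential of degree $D>0$} if
\begin{enumerate}
\item[(i)] $F$ is nondecreasing and convex in each coordinate;
\item[(ii)] $F$ is log-concave;
\item[(iii)] $F(sy)=s^DF(y)$ for all $s>0$;
\item[(iv)] $F(\one)>0$, and the set $\{u\in[0,\infty)^n:F(2\cdot\one-u)>0\}$ is bounded.
\end{enumerate}
A product of nonnegative nondecreasing convex functions on $\R$ is convex. So a product of potentials is a potential, and the degrees add.

\begin{lemma}[The zero-sum potential]\label{lem:potential}
For $a,b,N$ as in Lemma~\ref{lem:intervals}, $F(y)=\Lambda_N(W_{a,b}(y))$ is a potential of degree $(N-1)r$. If $F(y)>0$, then $\sum_iy_i\rho_{a,b}(p_i^Tx)\ge0$ for all $x$.
\end{lemma}

\begin{lemma}[Maximizers are sparse]\label{lem:sparse}
Let $F$ be a potential of degree $D$ and let $\theta\in(0,1)$. The function $\Psi$ in~\eqref{eq:psi} attains a positive maximum on $[0,\infty)^n$, and every maximizer satisfies $\|u\|_0\le4D/\theta^2$.
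\end{lemma}

Together these lemmas give the optimal upper bound.

\begin{theorem}[ReLU coreset of optimal size]\label{thm:main}
Let $P\subset\R^d$ be a finite set of rank $r$, let $\eps\in(0,1)$ and let $\lambda\ge1$. Algorithm~\ref{alg:opt} returns an $(\eps,\lambda)$-approximation of size at most $16(\lambda+3)r/\eps^2$. In particular, if $\mu=\mu(P,X)<\infty$, then $(P,X,\mathrm{ReLU})$ has an $\eps$-coreset of size at most
\[
\frac{16(\mu+4)\,r}{\eps^2}.
\]
\end{theorem}

The analysis of sampling uses two Gaussian estimates.

\begin{lemma}[A drift absorbs the noise]\label{lem:scalar}
Let $R\ge2$, and let $V$ be a random variable with $|V|\le1/(2R)$ and $2R\,\E V^2\le\E V$. Then $\E\,\Phi(\beta+V)\ge\Phi(\beta)-\frac14\varphi(R)\,\E V$ for every $\beta\in\R$.
\end{lemma}

\begin{lemma}[Gaussian measure in Lewis position]\label{lem:gauss}
Assume~\eqref{eq:lewis}, and let $g\sim N(0,I_r)$ and $R\ge0$. With probability at least $1-2r\varphi(R)$, we have $g^Tx\le(R+1)\|Px\|_1$ for all $x$.
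\end{lemma}

\begin{theorem}[ReLU coreset by sampling]\label{thm:sample}
Let $P,r,\eps,\lambda$ be as in Theorem~\ref{thm:main} and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:sample} returns an $(\eps,\lambda)$-approximation of size at most $384\lambda r\eps^{-2}\ln(8\lambda r/\delta)$. For $\lambda=1+\mu$ with $\mu=\mu(P,X)<\infty$, this is an $\eps$-coreset for $(P,X,\mathrm{ReLU})$ of size $O(\mu r\eps^{-2}\log(2\mu r/\delta))$.
\end{theorem}

Finally, the order of the bound in Theorem~\ref{thm:main} cannot be improved.

\begin{theorem}[Lower bound]\label{thm:lower}
For every integer $t\ge2$ there are $c_t,\eps_t>0$ with the following property. Let $\mu\ge1$ and $0<\eps\le\eps_t$, and let $r$ be an integer with
\[
r\ge2t\,\eps^{-2/(t-1)}+16\ln(2\mu).
\]
Then there is a finite $P\subset\R^r$ with $\mu(P)\le\mu$ such that every $\eps$-coreset for $(P,\R^r,\mathrm{ReLU})$ has size at least $c_t\,\mu r/\eps^2$. This holds even if negative weights are allowed.
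\end{theorem}

\textbf{Time analysis.} Algorithm~\ref{alg:sample} takes $O(ndr+nr^2\log\log n)$ arithmetic operations, including the restriction to the span of $P$. Algorithm~\ref{alg:opt} is a global maximization, and we do not know how to carry it out in polynomial time. Theorem~\ref{thm:main} is thus an existence theorem, as is the $\ell_1$ result of~\cite{RR}.

\textbf{On the complexity measure.} For a trained layer, $\mu(P)$ may be large or unknown. Neither algorithm needs it. One may choose $\lambda$ to fit a size budget. The relative error is then at most $\eps$ on all inputs with $\|Px\|_1\le\lambda f(x)$, and the additive error is at most $\eps\|Px\|_1/\lambda$ on all other inputs.

\subsection{Extensions}\label{sec:ext}
\textbf{Other activation functions.} Let $\mathcal C$ be the class of convex $\phi:\R\to\R$ for which $\phi(t)-t_+$ is nonnegative and bounded. It contains the hinge function $(1+t)_+$ and the softplus $\ln(1+e^t)$, which is the loss of logistic regression. The next corollary is proved in Appendix~\ref{app:ext}.

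\begin{corollary}\label{cor:convex}
Let $\mu=\mu(P,X)<\infty$. Every $(\eps,1+\mu)$-approximation of $\{(p_i,1)\}_{i\le n}$ is an $\eps$-coreset for $(P,X,\phi)$, for all $\phi\in\mathcal C$ simultaneously. Hence the coreset bounds of Theorems~\ref{thm:main} and~\ref{thm:sample} hold for $\mathcal C$, with $r+1$ in place of $r$. Theorem~\ref{thm:lower} also holds for each $\phi\in\mathcal C$.
\end{corollary}

\textbf{Weighted input.} A positive weight $\omega_i$ in the next layer is absorbed by replacing $p_i$ with $\omega_ip_i$. If both signs occur, we treat the two sign classes separately, as in~\cite{TMM}. The size at most doubles, and the error is bounded as in Definition~\ref{def:approx} for the points $|\omega_i|p_i$.

\textbf{Quantile loss.} For $0<\tau\le1$, apply Lemmas~\ref{lem:potential} and~\ref{lem:sparse} with $(a,b)=(\tau,1)$, $N=\lceil2/\tau\rceil$ and $\theta=\eps$. It follows that every $P$ has an $\eps$-coreset of size at most $8r/(\tau\eps^2)$ for the quantile loss $\rho_{\tau,1}$.

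\section{Related work}
\textbf{Pruning.} Coresets were used for data-dependent pruning in~\cite{Bay}, and for data-independent pruning with additive error and bounded norms in~\cite{Mus}. We follow the relative-error formulation of~\cite{TMM}, where sensitivities are bounded through L\"owner ellipsoids and Carath\'eodory sets.

\textbf{Sparsification.} For $\ell_1$, the bound $O(r\log r/\eps^2)$ is due to Talagrand~\cite{Tal}. See~\cite{CP} for algorithms, and~\cite{NSU} for explicit constants and arbitrary failure probability. The logarithm was removed in~\cite{RR}, and that result was extended to sums of seminorms in~\cite{Basu}. These works concern symmetric losses. For the quantile loss, sampling bounds nearly linear in the dimension appear in~\cite{LWYZ}. Both of our upper bounds borrow from~\cite{RR} the idea of examining a Minkowski difference along lines parallel to one generator. Lemma~\ref{lem:scalar} is modeled on the usual analysis of the Gaussian mechanism in differential privacy~\cite{DR}.

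\textbf{Lower bounds.} A dependence on $\mu$ was shown to be necessary in~\cite{WY,DDK}. We use two devices found in~\cite{DDK}: nearly orthogonal labels, and a scaled negative copy of the data that controls $\mu$. We attach to each label a hard instance of the kind that arises for cut sparsifiers, where a lower bound of order $r/\eps^2$ is known~\cite{AKW}.

\section{Conclusions and Future Work}
In the range of Theorem~\ref{thm:lower}, the worst-case coreset size for ReLU, hinge and logistic functions is $\Theta(\mu r/\eps^2)$, and independent sampling comes within one logarithm of it.

\textbf{Open questions.} We have not settled (i) whether the optimal size can be reached in polynomial time, (ii) the optimal size for smaller ranks, or (iii) the best size of a single subset that serves many neurons of the next layer, each with its own weights.

\appendix
\section{Proofs of Technical Results}\label{app:proofs}

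\subsection{Proof of Lemma~\ref{lem:intervals}}
\begin{proof}
Fix a smooth compactly supported function $\kappa\ge0$ on $\R$, and consider
\[
\Gamma(\alpha,\beta)=\int_{\alpha_1}^{\beta_1}\!\cdots\int_{\alpha_N}^{\beta_N}\kappa(t_1+\dots+t_N)\,dt_N\cdots dt_1
\]
as a smooth function of the $2N$ endpoints. Put $A_j=-\partial/\partial\alpha_j$ and $B_j=\partial/\partial\beta_j$. Where $\alpha_j\le\beta_j$ for all $j$, the following hold.
\begin{enumerate}
\item[(a)] For $j\ne k$, each of $A_jA_k\Gamma$, $A_jB_k\Gamma$ and $B_jB_k\Gamma$ is nonnegative, since it is the integral of $\kappa$ over a face of the box.
\item[(b)] $A_jB_j\Gamma=0$, since $B_j\Gamma$ does not depend on $\alpha_j$.
\item[(c)] $(B_j-A_j)\Gamma$ is the integral of $\kappa'(t_1+\dots+t_N)$ over the box, so it is the same function for every $j$.
\end{enumerate}
For $j\neq k$ these facts give
\begin{align*}
A_j^2\Gamma&=A_j(A_j-B_j)\Gamma=A_j(A_k-B_k)\Gamma\ge-A_jB_k\Gamma,\\
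B_j^2\Gamma&=B_j(B_j-A_j)\Gamma=B_j(B_k-A_k)\Gamma\ge-A_kB_j\Gamma .
\end{align*}
Let $T=\sum_{j\ne k}A_jB_k\Gamma\ge0$, the sum being over ordered pairs. Averaging over $k\neq j$ and summing over $j$ shows that both $\sum_jA_j^2\Gamma$ and $\sum_jB_j^2\Gamma$ are at least $-T/(N-1)$.

Let $G_\kappa(s)$ be the integral of $\kappa(t_1+\dots+t_N)$ over $\prod_jJ_j(s)$, and let $s_0=\min_j(\beta_j-\alpha_j)/(a+b)$. For $0<s<s_0$, evaluating at the endpoints of the intervals $J_j(s)$, we get
\[
G_\kappa''(s)=\Big(\sum_j(aA_j+bB_j)\Big)^2\Gamma
\ge2abT+\sum_j(a^2A_j^2+b^2B_j^2)\Gamma
\ge\Big(2ab-\frac{a^2+b^2}{N-1}\Big)T\ge0 .
\]
The first inequality uses (a) and (b), and the last is the assumption on $N$. Thus $G_\kappa$ is continuous, nonnegative, convex on $[0,s_0]$ and zero on $[s_0,\infty)$. It is therefore convex on $[0,\infty)$.

Finally, $G_\kappa(s)=\int\kappa\cdot(1_{J_1(s)}*\dots*1_{J_N(s)})$, and the convolution is continuous because $N\ge2$. As $\kappa$ runs through an approximate identity, $G_\kappa\to G$ pointwise. Hence $G$ is convex.
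\end{proof}

\subsection{Proof of Lemma~\ref{lem:potential}}
\begin{proof}
Write $W=W_{a,b}$ and $\rho=\rho_{a,b}$. If $F(y)>0$, then $W(y)$ contains $N$ points whose average is $0$. So $0\in W(y)$, which proves the last assertion.

\textbf{Property (i).} Since $\rho\ge0$, the set $W(y)$ grows with each coordinate of $y$, and so does $F$. For convexity fix $y$ and $i$. For $s\ge0$ we have
\[
z^Tx+s\rho(p_i^Tx)=\max\{(z-sap_i)^Tx,\ (z+sbp_i)^Tx\},
\]
and therefore
\begin{equation}\label{eq:erode}
W(y-s\be_i)=\{z:\ z-sap_i\in W(y)\ \text{ and }\ z+sbp_i\in W(y)\}.
\end{equation}
For $\zeta\perp p_i$, the fiber $\{t:\zeta+tp_i\in W(y)\}$ is empty or is an interval $[\alpha,\beta]$. By~\eqref{eq:erode}, the corresponding fiber of $W(y-s\be_i)$ is then empty or is $[\alpha+as,\beta-bs]$, respectively.

Write $z_j=\zeta_j+t_jp_i$ with $\zeta_j\perp p_i$ for $j<N$, and put $\zeta_N=-\sum_{j<N}\zeta_j$. Fubini's theorem gives
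\[
F(y-s\be_i)=\|p_i\|_2^{N-1}\int G_{\zeta}(s)\,d\zeta_1\cdots d\zeta_{N-1}.
\]
Here $G_\zeta$ is the function of Lemma~\ref{lem:intervals} for the fibers of $W(y)$ over $\zeta_1,\dots,\zeta_N$, and $G_\zeta=0$ if one of these is empty. So $s\mapsto F(y-s\be_i)$ is convex on $[0,\infty)$. As $y$ is arbitrary, $F$ is convex in its $i$th coordinate.

\textbf{Properties (ii) and (iii).} For $0<s<1$ we have $sW(y)+(1-s)W(y')\subseteq W(sy+(1-s)y')$. The same inclusion then holds for the sets of tuples that define $\Lambda_N$. The Brunn--Minkowski inequality gives $F(sy+(1-s)y')\ge F(y)^sF(y')^{1-s}$. Homogeneity follows from $W(sy)=sW(y)$ for $s>0$.

\textbf{Property (iv).} The function $\sum_i\rho(p_i^Tx)$ is at least $\min\{a,b\}\|Px\|_1$, which is a norm on $\R^r$. So $W(\one)$ contains a ball about the origin, and $F(\one)>0$. If $u\ge0$ and $F(2\cdot\one-u)>0$, the last assertion at $x=p_i$ gives $u_i\,b\|p_i\|_2^2\le2\sum_j\rho(p_j^Tp_i)$. This bounds $u_i$.
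\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}
\begin{proof}
\textbf{Regularity.} By monotonicity, $F$ is bounded on boxes. By convexity, its slopes in the coordinate directions are then bounded on boxes too, so $F$ is continuous. Hence $\Psi$ is upper semicontinuous. By (i) and (iv), $\Psi(\one)>0$ and $\Psi$ vanishes outside a bounded subset of $[0,\infty)^n$. So it attains a positive maximum.

Consider a point of the open set $\{F>0\}$. In each coordinate, the left derivative of $F$ is at most the right derivative by (i), and at least the right derivative by (ii). So all partial derivatives exist. A concave function with finite two-sided partial derivatives at a point is differentiable there~\cite[Theorem 25.2]{Roc}. Thus $\log F$ is differentiable on $\{F>0\}$. On this set, (iii) and (i) give
\begin{gather}
\sum_iy_i\,\partial_i\log F(y)=D,\label{eq:euler}\\
F(y+s\be_i)\ge F(y)\big(1+s\,\partial_i\log F(y)\big)\qquad(s\in\R).\label{eq:tangent}
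\end{gather}

Let $u$ be a maximizer and put $\eta=\theta/2$. Define the nonnegative numbers
\[
\alpha_i=(\partial_i\log F)\big((1+\theta)\one-u\big),\qquad
\beta_i=(\partial_i\log F)\big(u-(1-\theta)\one\big).
\]
By~\eqref{eq:tangent}, replacing $u$ by $u+s\be_i$ multiplies the product of the two barriers by at least $(1-s\alpha_i)(1+s\beta_i)$, provided both factors are positive.

\textbf{Deleting a point.} Suppose $u_i>0$. Small changes of $u_i$ leave $\|u\|_0$ unchanged, so $\alpha_i=\beta_i$. If $u_i\alpha_i<\eta$, the choice $s=-u_i$ would multiply $\Psi$ by at least $(1-u_i^2\alpha_i^2)/(1-\eta^2)>1$. So $u_i\alpha_i\ge\eta$, and
\begin{equation}\label{eq:S}
S:=\sum_iu_i\alpha_i=\sum_iu_i\beta_i\ge\eta\|u\|_0 .
\end{equation}

\textbf{Inserting a point.} We claim that
\begin{equation}\label{eq:ratio}
(1-\eta)\beta_i\le(1+\eta)\alpha_i\qquad\text{for every }i .
\end{equation}
We may assume $\beta_i>\alpha_i$, so that $u_i=0$. Maximality gives $(1-\eta^2)(1-s\alpha_i)(1+s\beta_i)\le1$ for all $s>0$ with $s\alpha_i<1$. This forces $\alpha_i>0$. Taking $s=(\beta_i-\alpha_i)/(2\alpha_i\beta_i)$ yields $(1-\eta^2)(\alpha_i+\beta_i)^2\le4\alpha_i\beta_i$. Equivalently, $\beta_i-\alpha_i\le\eta(\alpha_i+\beta_i)$, which is~\eqref{eq:ratio}.

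\textbf{Counting.} Applying~\eqref{eq:euler} to the two barriers gives
\[
(1+\theta)\sum_i\alpha_i=S+D,\qquad(1-\theta)\sum_i\beta_i=S-D .
\]
Summing~\eqref{eq:ratio} over $i$, we obtain $(1-\eta)(1+\theta)(S-D)\le(1+\eta)(1-\theta)(S+D)$. This rearranges to $(\theta-\eta)S\le(1-\theta\eta)D\le D$. By~\eqref{eq:S},
\[
\|u\|_0\le\frac{D}{\eta(\theta-\eta)}=\frac{4D}{\theta^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Take $\theta,\tau,N,F$ from Algorithm~\ref{alg:opt}. For $(a,b)=(\tau,1+\tau)$,
\[
\frac{(a+b)^2}{2ab}=2+\frac1{2\tau(1+\tau)}\le2+\lambda\le N .
\]
For $a=b=1$ the same ratio equals $2$. By Lemma~\ref{lem:potential}, $F$ is a potential of degree $(N-1)r+r\le(\lambda+3)r$. By Lemma~\ref{lem:sparse}, the output $u$ exists and has size at most $16(\lambda+3)r/\eps^2$.

Since $\Psi(u)>0$, both factors of $F$ are positive at $(1+\theta)\one-u$ and at $u-(1-\theta)\one$. The last assertion of Lemma~\ref{lem:potential} gives
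\[
\Big|\sum_i(u_i-1)\rho(p_i^Tx)\Big|\le\theta\sum_i\rho(p_i^Tx)\qquad\text{for all }x,
\]
both for $\rho(t)=\rho_{\tau,1+\tau}(t)=t_++\tau|t|$ and for $\rho(t)=|t|$. By the triangle inequality,
\[
|f_u(x)-f(x)|\le\theta\big(f(x)+\tau\|Px\|_1\big)+\tau\theta\|Px\|_1=\frac\eps2\Big(f(x)+\frac{\|Px\|_1}{\lambda}\Big).
\]
For the coreset bound, take $\lambda=1+\mu$ and use~\eqref{eq:reduce}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scalar}}
\begin{proof}
Put $h=1/(2R)\le1/4$ and $H=\max_{|t-\beta|\le h}|t|\varphi(t)$. Note that $\E V\ge0$ and $|\Phi''(t)|=|t|\varphi(t)$. Taylor's theorem gives
\[
\E\,\Phi(\beta+V)-\Phi(\beta)\ge\varphi(\beta)\,\E V-\frac H2\,\E V^2\ge\Big(\varphi(\beta)-\frac H{4R}\Big)\E V .
\]
Suppose $|\beta|\le R+h$. For $|t-\beta|\le h$ we then have $|t|\le2R$ and $\varphi(t)\le e^{|\beta|h}\varphi(\beta)\le e^{9/16}\varphi(\beta)\le2\varphi(\beta)$. So $H\le4R\varphi(\beta)$, and the right side is nonnegative.

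If $|\beta|>R+h$, then every such $t$ has $|t|\ge R$. Since $t\varphi(t)$ decreases on $[1,\infty)$, we get $H\le R\varphi(R)$, and the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}
\begin{proof}
By~\eqref{eq:lewis}, $\|x\|_2^2=\sum_iw_i(v_i^Tx)^2\le\|x\|_2\|Px\|_1$. Hence $|v_i^Tx|\le\|x\|_2\le\|Px\|_1$. Put $Z=\sum_iw_i(|v_i^Tg|-R)_+$. For every $x$,
\[
g^Tx=\sum_iw_i(v_i^Tg)(v_i^Tx)\le R\sum_iw_i|v_i^Tx|+Z\max_i|v_i^Tx|\le(R+Z)\|Px\|_1 .
\]
Each $v_i^Tg$ is standard normal, so $\E Z\le2r\int_R^\infty t\varphi(t)\,dt=2r\varphi(R)$. By Markov's inequality, $Z>1$ has probability at most $2r\varphi(R)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}
\begin{proof}
We may assume~\eqref{eq:lewis}. Put
\[
\theta=\frac\eps2,\qquad\eta=\frac{\theta}{2\lambda},\qquad R=2\sqrt{\ln(8\lambda r/\delta)}\ge2,\qquad\sigma=\frac{\eta}{R+1}.
\]
Then $m=6\lambda R^2/\theta^2$, so
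\begin{equation}\label{eq:msigma}
m\sigma=\frac{3R^2}{\theta(R+1)}\ge\frac{2R}{\theta}\ge4R .
\end{equation}
Let $\gamma$ be the Gaussian measure $N(0,\sigma^2I_r)$. For $y\in\R^n$ define the compact convex set
\[
K(y)=\{z\in\R^r:\ z^Tx\le\eta\|Px\|_1+f_y(x)\ \text{ for all }x\}.
\]
By Lemma~\ref{lem:gauss}, $\gamma(K(0))\ge1-2r\varphi(R)\ge1-\delta/8$.

Fix a sign $\chi\in\{-1,1\}$ and let $Y_i=\theta+\chi(u_i-1)$. These variables are independent. We show that $K(Y)$ is likely to meet $K(0)$.

\textbf{One step.} We claim that for every fixed $y$ and every $i$,
\begin{equation}\label{eq:step}
\E\,\gamma\big(K(y+Y_i\be_i)\big)\ge\gamma(K(y))-\frac{\varphi(R)}4\cdot\frac{\theta w_i}{\sigma}.
\end{equation}
If $q_i=1$, then $Y_i=\theta>0$ and the set only grows. Otherwise $q_i\ge mw_i$, $|Y_i|\le2/q_i$ and $\E Y_i^2=\theta^2+1/q_i-1\le1/q_i$. By~\eqref{eq:msigma}, the variable $V=w_iY_i/\sigma$ satisfies
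\[
\E V=\frac{\theta w_i}{\sigma},\qquad|V|\le\frac2{m\sigma}\le\frac1{2R},\qquad\E V^2\le\frac{w_i}{m\sigma^2}\le\frac{\E V}{2R}.
\]
For $s\ge0$, the identity $z^Tx+s(p_i^Tx)_+=\max\{z^Tx,(z+sp_i)^Tx\}$ gives
\[
K(y+s\be_i)\supseteq K(y)+[0,sp_i],\qquad K(y-s\be_i)=K(y)\cap\big(K(y)-sp_i\big).
\]
Let $\zeta\perp v_i$, and suppose the fiber $\{t:\zeta+\sigma tv_i\in K(y)\}$ is a nonempty interval $[\alpha,\beta]$. Since $p_i=w_iv_i$, the corresponding fiber of $K(y+Y_i\be_i)$ contains $[\alpha,\beta+V]$, whatever the sign of $V$. Its standard Gaussian measure is therefore at least $\Phi(\beta+V)-\Phi(\alpha)$. This bound also holds when $\beta+V<\alpha$, as it is then negative.

By Lemma~\ref{lem:scalar}, the expected measure of the fiber drops by at most $\frac14\varphi(R)\E V$. The measure of an empty fiber cannot drop. Under $\gamma$, the coordinate $t$ is standard normal and independent of $\zeta$, so integrating over $\zeta$ proves~\eqref{eq:step}.

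\textbf{All steps.} Apply~\eqref{eq:step} for $i=1,\dots,n$, conditionally on $y=(Y_1,\dots,Y_{i-1},0,\dots,0)$. Using $\sum_iw_i=r$ and $(R+1)\varphi(R)\le e^{-R^2/4}=\delta/(8\lambda r)$, we obtain
\[
\E\big[1-\gamma(K(Y))\big]\le\frac\delta8+\frac{\lambda r}{2}(R+1)\varphi(R)\le\frac{3\delta}{16}.
\]
If $K(Y)$ and $K(0)$ are disjoint, then $1-\gamma(K(Y))\ge\gamma(K(0))\ge7/8$. By Markov's inequality, this has probability less than $\delta/4$. Otherwise pick $z\in K(Y)\cap K(0)$. For all $x$,
\[
-\eta\|Px\|_1\le z^Tx\le\eta\|Px\|_1+\theta f(x)+\chi\big(f_u(x)-f(x)\big).
\]
With probability at least $1-\delta/2$, such a point exists for each of the two signs $\chi$. In that case $|f_u(x)-f(x)|\le\theta f(x)+2\eta\|Px\|_1$ for all $x$, which is Definition~\ref{def:approx}.

\textbf{Size.} We have $\E\|u\|_0=\sum_iq_i\le2mr$. By the Chernoff bound, $\|u\|_0>4mr$ has probability at most $e^{-2mr/3}\le\delta/2$. The last assertion follows from~\eqref{eq:reduce}.
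\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Put $C_t=6^t(t+4)$ and $\eps_t=1/C_t$, and define
\[
b=\big\lfloor(C_t\eps)^{-2/(t-1)}\big\rfloor,\qquad h=\Big\lfloor\frac r{2tb}\Big\rfloor,\qquad L=\lfloor\mu\rfloor,\qquad k=\lceil8\ln(2\mu)\rceil .
\]
The assumptions give $b,h\ge1$, $thb\le r/2$ and $k+1\le r/2$.

\textbf{The point set.} Take $h$ disjoint copies of the complete $t$-partite $t$-uniform hypergraph with parts of size $b$. Let $U=U_1\cup\dots\cup U_t$ be the vertex set, where $U_s$ is the union of the $s$th parts, and let $E$ be the edge set. Then $|U|=thb$ and $|E|=hb^t$, and every vertex lies in $b^{t-1}$ edges.

Choose unit vectors $\ell_1,\dots,\ell_L\in\R^k$ with $\ell_j^T\ell_{j'}\le1/2$ for $j\ne j'$. They can be picked one after another. Indeed, by Hoeffding's inequality, a uniform vector in $\{\pm k^{-1/2}\}^k$ has inner product above $1/2$ with a given unit vector with probability at most $e^{-k/8}\le1/(2\mu)$.

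Let $1_e\in\{0,1\}^U$ be the indicator of the edge $e$, and set
\[
q_{j,e}=(1_e,\ell_j,1),\qquad Q=\{q_{j,e}:j\le L,\ e\in E\},\qquad P=Q\cup(-\mu^{-1}Q).
\]
The dimension is $thb+k+1\le r$, and we pad with zeros. For any $x$, let $A=\sum_{q\in Q}(q^Tx)_+$ and $B=\sum_{q\in Q}(-q^Tx)_+$. Then $f(x)=A+B/\mu$ and $f(-x)=B+A/\mu\le\mu f(x)$. So $\mu(P)\le\mu$.

\textbf{A sparse group.} Suppose that $u:P\to\R$ satisfies the inequality of Definition~\ref{def:coreset} and has at most $L|E|/2$ nonzero values. Then there is a $j$ such that $u(q_{j,e})=u(-q_{j,e}/\mu)=0$ for at least $|E|/2$ edges $e$. Fix this $j$ and call these edges \emph{missing}. Put
\[
S_e=\big(u(q_{j,e})-1\big)+\mu^{-1}\big(u(-q_{j,e}/\mu)-1\big),\qquad
T(\xi)=\sum_{e\in E}S_e\prod_{v\in e}\xi_v\quad(\xi\in\R^U).
\]
Every missing edge has $|S_e|\ge1$. We bound the maximum of $T$ on $\{\pm1\}^U$ from both sides.

\textbf{Upper bound.} For $\xi\in\{0,1\}^U$ use the query $x_\xi=(\xi,2\ell_j,-t-1)$. Then
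\[
q_{j',e}^Tx_\xi=\sum_{v\in e}\xi_v+2\ell_j^T\ell_{j'}-t-1\ge-(t+3).
\]
This number is at most $0$ for $j'\ne j$. For $j'=j$ its positive part is $\prod_{v\in e}\xi_v$. Hence
\[
f(x_\xi)\le|E|+(t+3)L|E|/\mu\le(t+4)|E| .
\]
So the error $\Delta(\xi)=f_u(x_\xi)-f(x_\xi)$ satisfies $|\Delta(\xi)|\le(t+4)\eps|E|$. Applying $(-s)_+=s_+-s$ to the points of $-\mu^{-1}Q$ shows that, on $\{0,1\}^U$, $\Delta$ equals $T$ plus an affine function of $\xi$.

Given $\sigma\in\{\pm1\}^U$ and $\chi\in\{\pm1\}^t$, let $\xi^\chi_v=(1+\chi_s\sigma_v)/2$ for $v\in U_s$. Every edge has one vertex in each $U_s$, so
\[
\sum_{\chi\in\{\pm1\}^t}\chi_1\cdots\chi_t\,\Delta(\xi^\chi)=T(\sigma).
\]
The affine part cancels in this sum because $t\ge2$. Therefore
\begin{equation}\label{eq:up}
\max_\sigma T(\sigma)\le2^t(t+4)\eps|E| .
\end{equation}

\textbf{Lower bound.} Write $T(\sigma)=\sum_{v\in U_1}\sigma_vT_v(\sigma)$. Here $T_v$ is a multilinear form of degree $t-1$ in the signs outside $U_1$, with coefficients $(S_e)_{e\ni v}$. Choose those signs uniformly at random. Bonami's lemma~\cite[Section 9.1]{OD} gives $\E T_v^4\le9^{t-1}(\E T_v^2)^2$. By H\"older's inequality, $\E|T_v|\ge3^{1-t}(\E T_v^2)^{1/2}$.

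Let $z_v\le b^{t-1}$ be the number of missing edges at $v$. Then
\[
(\E T_v^2)^{1/2}=\Big(\sum_{e\ni v}S_e^2\Big)^{1/2}\ge\sqrt{z_v}\ge z_v\,b^{-(t-1)/2}.
\]
Choosing each $\sigma_v$ with $v\in U_1$ to match the sign of $T_v$, we get
\begin{equation}\label{eq:down}
\max_\sigma T(\sigma)\ge\sum_{v\in U_1}\E|T_v|\ge3^{1-t}\,b^{-(t-1)/2}\,\frac{|E|}2 .
\end{equation}

Together, \eqref{eq:up} and~\eqref{eq:down} give $b^{-(t-1)/2}\le\frac23C_t\eps$, which contradicts the choice of $b$. So every coreset has size greater than $L|E|/2$. Since $\lfloor s\rfloor\ge s/2$ for $s\ge1$,
\[
\frac{L|E|}2=\frac L2\cdot hb\cdot b^{t-1}\ge\frac\mu4\cdot\frac r{4t}\cdot\frac{2^{1-t}}{C_t^2\eps^2}.
\]
This proves the theorem with $c_t=2^{-t-3}/(tC_t^2)$.
\end{proof}

\section{Extension to Other Activation Functions}\label{app:ext}
\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Let $\phi\in\mathcal C$. Its right derivative increases from $0$ at $-\infty$ to $1$ at $+\infty$, and $c=\lim_{t\to-\infty}\phi(t)\ge0$. Integrating the derivative gives a probability measure $\nu$ on $\R$ with
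\[
\phi(t)=c+\int(t+s)_+\,d\nu(s).
\]
Taking $t=0$ shows that $\int s_+\,d\nu<\infty$. Moreover $0\le\phi(t)-t=c+\int\max\{s,-t\}\,d\nu(s)$. Letting $t\to\infty$ shows that $\nu$ has a finite mean and that $c+\int s\,d\nu\ge0$. Using $|v|=2v_+-v$, we get
\begin{equation}\label{eq:abs}
c+\int|t+s|\,d\nu(s)=2\phi(t)-t-\Big(c+\int s\,d\nu\Big)\le2\phi(t)-t .
\end{equation}

Fix $x\in X$, and put $t_i=p_i^Tx$ and $f^\phi=\sum_i\phi(t_i)\ge f(x)$. Apply Definition~\ref{def:approx} for the points $(p_i,1)$ at the query $(x,s)$, and integrate against $\nu$. Add the same inequality at the query $(0,c)$. By~\eqref{eq:abs},
\[
\Big|\sum_i(u_i-1)\phi(t_i)\Big|\le\frac\eps2\Big(f^\phi+\frac{2f^\phi-\sum_it_i}{1+\mu}\Big).
\]
By Definition~\ref{def:mu}, $-\sum_it_i=f(-x)-f(x)\le(\mu-1)f(x)\le(\mu-1)f^\phi$. So the right side is at most $\eps f^\phi$. The points $(p_i,1)$ have rank at most $r+1$, which gives the upper bounds.

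For the lower bound, note that $\phi(st)/s\to t_+$ as $s\to\infty$. Scaling the query therefore shows that every $\eps$-coreset for $(P,\R^r,\phi)$ is an $\eps$-coreset for $(P,\R^r,\mathrm{ReLU})$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\end{document}
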